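# What a Variable Learning Rate Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReDVaLeR algorithm of Banerjee and Peng gives every action its own variable learning rate in the Replicator rule. These rates multiply raw payoffs, so they can pull the agents to any target, whether or not it is an equilibrium. We ask what such rates can achieve when they multiply advantages instead, and thus act only as step sizes. We show that (i) in almost every game, with any number of agents and actions, positive rates can make a mixed Nash equilibrium locally exponentially attracting if and only if it is not *polarized*, an easily checked sign condition, (ii) one rule for the rates, told neither the game nor an equilibrium, succeeds for all such equilibria, and (iii) separate rates for the actions are essential, since in two-agent games one rate per agent never stabilizes a linearly unstable equilibrium.

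## Introduction

Varying the learning rate is a minimal way to modify a learner, since it leaves the sign of every update unchanged. The Win or Learn Fast (WoLF) principle shows that this suffices for convergence in 2×2 games (Bowling & Veloso 2002). For larger games, Banerjee & Peng (2004) proposed ReDVaLeR, which has one rate for each action. They suggested that such rates may supply the coupling whose absence prevents convergence (Hart & Mas-Colell 2003).

Their convergence theorem does not settle whether this is so. As we explain below, ReDVaLeR's rates also move the rest points of the dynamics. We remove this effect and ask: *which equilibria can be learned by varying learning rates alone?* The answer turns out to depend, generically, only on the signs of one matrix.

The next two sections give definitions and related work. We then state the problem, present the algorithm and its analysis, and close with a summary.

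## Multiagent Reinforcement Learning

We consider a repeated matrix game with $n$ agents and disjoint action sets $A_i$. In a policy profile $\pi$, action $j$ has probability $\pi(j)$, and agent $i$ has expected payoff $V_i(\pi)$. The *advantage* of $j\in A_i$ is
$$g_j(\pi)=V_i(j,\pi_{-i})-V_i(\pi).$$
The Replicator Dynamics (RD) are $\dot\pi=f(\pi)$, where $f_j=\pi(j)g_j$.

**Definition 1** *A Nash equilibrium (NE) $\pi^*$ is* regular *if the Jacobian of RD at $\pi^*$ is nonsingular. It is* mixed *if some agent randomizes.*

In almost every game all NE are regular (Harsanyi 1973). Fix a mixed NE $\pi^*$, and let $M$ be the set of actions used by the agents who randomize.

**Definition 2** *The* influence matrix *$W$ is indexed by $M$. For $j\in A_i$ and $k\in A_h$ with $h\ne i$,*
$$W_{jk}=\pi^*(k)\,g_j(k,\pi^*_{-h}).$$
*For two actions of the same agent, $W_{jk}=0$. The* influence graph *has an edge $k\to j$ of weight $W_{jk}$ whenever this is nonzero. The NE is* dense *if $W_{jk}\neq0$ whenever $j$ and $k$ belong to different agents.*

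The weight of a directed cycle is the product of its edge weights. We call the cycle positive or negative accordingly.

**Definition 3** *The NE is* polarized *if there are signs $s_j=\pm1$ with $s_jW_{jk}s_k\ge0$ for all $j,k$. It is* of potential type *if there are $d_j>0$ with $d_jW_{jk}=d_kW_{kj}$ for all $j,k$.*

At a polarized NE the actions form two camps, and each action helps its own camp and hurts the other. This is balance of a signed graph (Harary 1953), which can be tested in linear time. Mixed equilibria of weighted potential games are of potential type.

Table 1: The Shapley game. Its unique NE is uniform. The two agents' first actions form a negative 2-cycle, with edge weights $2/9$ and $-1/9$.

| Actions | 1 | 2 | 3 |
|---|---|---|---|
| 1 | (1,0) | (0,1) | (0,0) |
| 2 | (0,0) | (1,0) | (0,1) |
| 3 | (0,1) | (0,0) | (1,0) |

## Related Work

One line of work varies the learning rate. WoLF-IGA converges in 2×2 games (Bowling & Veloso 2002). ReDVaLeR and its successor RV$_{\sigma(t)}$ (Banerjee & Peng 2004; 2006) treat larger games. All three must be given an equilibrium policy. Shugart & Altschuler (2025) make gradient descent-ascent converge in convex-concave zero-sum problems through step sizes alone, but some of their steps are negative. Our rates are positive and our games are general-sum.

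A second line changes the direction of learning. Regularized learning, which includes RD, cannot make a mixed NE asymptotically stable (Vlatakis-Gkaragkounis *et al.* 2020). Adding filtered payoff terms can (Shamma & Arslan 2005). The closest general result is that of Toonsi & Shamma (2025). They stabilize any regular completely mixed NE with filters designed for the game, and show that no single dynamics in their class serves all games. Abdelraouf, Gupta, & Shamma (2026) give further limits on such filters. For autonomous continuous adjustment dynamics, a stable regular NE must have index $+1$ (Demichelis & Ritzberger 2003), and Du (2026) gives a converse for symmetric games. Our rule adds no terms, is the same for all games, and also learns some equilibria of index $-1$. Zhang, Du, & Dong (2026) study a different control problem, in which learners are steered through the play they face.

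We borrow several ideas from control theory. The compactness argument in Lemma 1 is standard for switched systems (Sun & Ge 2005). Searching a countable list of controllers goes back to Mårtensson (1985) and Fu & Barmish (1986). Theorem 2(a) uses the argument of Jurdjevic & Quinn (1978). The two obstructions in Theorem 3 are the familiar ones from cooperative systems (Smith 1995) and potential games (Monderer & Shapley 1996). Our main contribution is the converse.

## Multiagent Learning by Rates Alone

Writing $V^j=V_i(j,\pi_{-i})$, ReDVaLeR is
$$\dot\pi(j)=\pi(j)\Big[l_jV^j-\sum_{k\in A_i}l_k\pi(k)V^k\Big].\tag{1}$$
Against non-stationary opponents, $l_j=1+\sigma$ if $\pi(j)$ is below a target $\tau(j)$, and $l_j=1-\sigma$ otherwise. Suppose $\sigma=1$ and all payoffs are at least $r>0$. Then the Kullback-Leibler divergence $D(\tau_i,\pi_i)$ has derivative
$$\sum_{j\in A_i}(\pi(j)-\tau(j))\,l_jV^j\le-r\|\pi_i-\tau_i\|_1 .$$
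This holds for *every* target, so convergence owes nothing to the target being an equilibrium.

We keep the form of (1) and replace payoffs by advantages:
$$\dot\pi(j)=\pi(j)\Big[l_jg_j-\sum_{k\in A_i}l_k\pi(k)g_k\Big].\tag{2}$$
Equivalently, the policy is the softmax of scores that obey $\dot z_j=l_jg_j$. Both (1) and (2) reduce to RD when $l\equiv1$. In (2), for any positive rates, the interior rest points are exactly the interior NE. Moreover, each agent's own motion raises its payoff, at the rate $\sum_j l_j\pi(j)g_j^2$.

**Definition 4** *An NE $\pi^*$ is* $\sigma$-learnable *if there are $C,\lambda>0$ such that, from every interior profile $\pi^0$ close enough to $\pi^*$, some measurable schedule of rates in $[1-\sigma,1+\sigma]$ gives*
$$\|\pi^t-\pi^*\|\le Ce^{-\lambda t}\|\pi^0-\pi^*\|\quad\text{for all }t\ge0$$
*under (2). It is* learnable *if this holds for some $\sigma<1$.*

The definition has to be local, since a strict NE elsewhere in the game attracts under all such schedules. It allows the schedule to depend on the whole game. Our algorithm assumes only that

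1. each agent observes the expected payoffs of its own actions, and
2. the agents observe each other's policies in continuous time.

Banerjee & Peng assume both. We drop their further assumption that an equilibrium is given.

## The ReDSeR Algorithm

A *plan* is a finite list of pairs, each consisting of a rational vector $q$ and a schedule. A schedule here is a step function of finite positive duration, with rational breakpoints and rational rates in $(0,2)$ for all actions. There are countably many plans, and we fix an enumeration.

ReDSeR (*Replicator Dynamics with Searched Rates*) uses $l\equiv1$ for one unit of time and selects the first plan. It then repeats the following round.

1. Read $f=f(\pi)$. If $f=0$, keep $l\equiv1$.
2. Otherwise run the schedule of the current plan whose vector $q$ is nearest to $f/\|f\|$, breaking ties by list order.
3. If $\|f\|$ has not been at least halved, move to the next plan.

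In self-play, no agent needs another's payoffs to read $f$. The rates just used are known to all. The observed value of $\dot\pi(j)/\pi(j)$ gives $l_jg_j$ up to one constant per agent, and $\sum_{j\in A_i}\pi(j)g_j=0$ determines that constant. The algorithm is therefore uncoupled. It has memory, so the impossibility theorem of Hart & Mas-Colell does not apply.

## Analysis of ReDSeR

Near $\pi^*$ we use as coordinates the probabilities $u$ of the unused actions and the scores $z_j=\log(\pi(j)/\pi^*(j))$, $j\in M$. Scores matter only up to one additive constant per agent. With $L=\mathrm{diag}(l_j)$, the linearization of (2) is
$$\dot z=L(Wz+Bu),\qquad \dot u_j=l_j\,g_j(\pi^*)\,u_j,$$
for some matrix $B$. At a regular NE, $g_j(\pi^*)<0$ for unused $j$, and $\|Wz\|$ is a norm on scores modulo constants. The essential part is
$$\dot z=LWz.\tag{3}$$
We say that a set of rates *suffices* if, from every $z$, bounded schedules with values in that set can make $Wz$ arbitrarily small under (3).

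**Lemma 1** *A regular NE is $\sigma$-learnable if and only if $[1-\sigma,1+\sigma]$ suffices, and learnable if and only if $[0,\infty)$ suffices. If it is learnable, some plan halves $\|f\|$ from every nearby profile. The "only if" statements do not need regularity.*

**Proof:** Suppose the NE is $\sigma$-learnable, and fix $z$ and $T$. Start (2) with scores $\epsilon z$ and with $u$ of order $\epsilon^2$. By Gronwall's inequality, uniformly over schedules, the advantages on $M$ at time $T$ are $\epsilon Wz^T+O(\epsilon^2)$. Here $z^T$ solves (3) with the same schedule. Hence some schedule gives $\|Wz^T\|\le C'e^{-\lambda T}+O(\epsilon)$, with $C'$ independent of $T$. Take $T$ large and then $\epsilon$ small.

Conversely, suppose the rates suffice. A schedule that more than halves $\|Wz\|$ also does so for nearby $z$, and after a small $L^1$ change of the schedule. By compactness of the unit sphere, finitely many rational step schedules serve all $z$. For the set $[0,\infty)$, we first rescale time and perturb the rates into $(0,2)$. These finitely many schedules then lie in $[1-\sigma,1+\sigma]$ for some $\sigma<1$.

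Apply them repeatedly to the full linearization, choosing by the current $z$. Each application gives
$$\|Wz'\|\le\tfrac12\|Wz\|+C''\|u\|,\qquad\|u'\|\le\theta\|u\|,$$
with fixed $C''$ and $\theta<1$. So every $(z,u)$ can be made arbitrarily small.

By regularity, $f$ is itself a local coordinate system. Cover its unit sphere by finitely many open sets, on each of which one schedule shrinks the linearized $f$ by a factor of four. A sufficiently fine rational net of vectors $q$ turns this cover into a plan. The nonlinear error in a round is $O(\|f\|^2)$, so the plan halves $\|f\|$ near $\pi^*$. Repeating it gives the bound of Definition 4. ■

The first theorem says that knowing the game does not enlarge the set of equilibria that can be learned.

**Theorem 1** *In self-play, ReDSeR achieves the bound of Definition 4 at every learnable regular NE of every game.*

**Proof:** Let the plan from Lemma 1 be the $K$th. The first $K$ plans contain finitely many schedules. Their rates therefore lie in some $[1-\sigma,1+\sigma]$ with $\sigma<1$, and their durations are bounded above and away from zero. Near $\pi^*$, none of them multiplies $\|f\|$ by more than a constant $b\ge1$ at any time, and neither does the initial phase.

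Start close enough that growth by $b^{K+1}$ stays within the neighborhood where plan $K$ works. Then plan $K$ is never abandoned, so at most $K-1$ rounds fail. Every other round halves $\|f\|$. ■

We next consider small variations in the rates, and rates shared by all actions of an agent as in WoLF.

**Theorem 2** *Let $\pi^*$ be regular and mixed, and let $W$ act on scores modulo constants.*

*(a) If $W$ is diagonalizable with imaginary spectrum, then $\pi^*$ is $\sigma$-learnable for every $\sigma\in(0,1)$.*

*(b) If $W$ has an eigenvalue with positive real part, then $\pi^*$ is not $\sigma$-learnable for small $\sigma$. If also $n=2$, it is not learnable with one rate per agent, for any $\sigma$.*

**Proof:** (a) Let $\langle\cdot,\cdot\rangle$ be an inner product preserved by $e^{tW}$. Under (3),
$$\tfrac{d}{dt}\langle z,z\rangle=2\sum_j(l_j-1)\langle z,e_j\rangle(Wz)_j.$$
Suppose no schedule reduces the norm of some $z\ne0$. Then each product $\langle z^t,e_j\rangle(Wz^t)_j$ vanishes along $z^t=e^{tW}z$. By analyticity, one of its factors vanishes identically. Hence
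$$\langle\dot z^t,\dot z^t\rangle=\sum_j\langle\dot z^t,e_j\rangle(Wz^t)_j=0,$$
contradicting regularity. Compactness now gives a uniform reduction factor. Iterate and apply Lemma 1.

(b) Choose $c>0$ below the largest real part of an eigenvalue and different from all the real parts. Lyapunov's construction, applied to the stable and unstable subspaces of $W-cI$, gives a quadratic form $Q$ that takes positive values and satisfies $\dot Q\ge2cQ+\|z\|^2$ when $l\equiv1$. For small $\sigma$ we still have $\dot Q\ge 2cQ$. A state with $Q>0$ therefore cannot approach zero.

Now let $n=2$, with score vectors $z^{(1)},z^{(2)}$ and scalar rates $l^{(1)},l^{(2)}$. Let $(p,q)$ be a left eigenvector of $W$ whose eigenvalue $\mu$ has positive real part. Then $x=p\cdot z^{(1)}$ and $y=q\cdot z^{(2)}$ are linear functions of $Wz$, with $\dot x=l^{(1)}\mu y$ and $\dot y=l^{(2)}\mu x$. Thus
$$\tfrac{d}{dt}\mathrm{Re}(\bar xy)=\mathrm{Re}\,\mu\,\big(l^{(1)}|y|^2+l^{(2)}|x|^2\big)\ge0.$$
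This identity also shows that $\mathrm{Re}(\bar xy)$ is not identically zero. It is odd in $z^{(1)}$, so it takes positive values, and from those states $Wz$ cannot approach zero. ■

To see what large variations can do, we let one action learn at a time. From now on $z\in\mathbb R^M$ and $v=Wz$. *Move $j$* is the linear map $z\mapsto z+tv_je_j$, for any $t\ge0$. It solves (3) because $W_{jj}=0$. If $v_j\ne0$, it changes $z_j$ by any desired amount in the direction of the sign of $v_j$.

Let $\Omega(z)$ be the closure of the set reachable from $z$ by moves. It is invariant under moves. By Lemma 1, a regular NE is learnable if $0\in\Omega(z)$ whenever $Wz\neq0$.

A *$j$-line* is a set $p+\mathbb Re_j$. An edge $j\to k$ is *frustrated* at a state if $W_{kj}v_jv_k<0$. In that case move $j$ drives $v_k$ through zero.

**Lemma 2** *If a closed set invariant under move $k$ contains a segment on which $v_k$ changes sign at $p$, then it contains the $k$-line through $p$.*

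**Proof:** Points on one side of $p$ can be moved any distance along $e_k$, and points on the other side any distance along $-e_k$. Let these points tend to $p$. ■

In particular, suppose $\Omega(z)$ contains a $j$-line and $j\to k$ is an edge. Then $\Omega(z)$ contains the $k$-line through the point of that line where $v_k=0$. We call this step the *pivot* $j\to k$.

The next lemma shows that a single negative cycle can set all other scores exactly to their equilibrium values. We write $\mathbb R^S$ for the states that vanish outside $S$.

**Lemma 3** *Let the influence graph be strongly connected, and let $S$ be the vertex set of a negative cycle. If $Wz\ne0$, then for each $j\in S$ the set $\Omega(z)$ contains a $j$-line lying in $\mathbb R^S$.*

**Proof:** Call a state *live* if $v_j\ne0$ for some $j\in S$. Let $X$ be the set of restrictions to $M\setminus S$ of live states in $\Omega(z)$. Small moves propagate a nonzero coordinate of $v$ along any path, so $X$ is nonempty.

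From a live state, small moves around the cycle make $v_j\ne0$ for all $j\in S$. The product of $W_{kj}v_jv_k$ over the edges of the cycle is negative, so some edge is frustrated. Lemma 2 gives a line, and we can pivot around the cycle. Thus for every $x\in X$ and $j\in S$, the set $\Omega(z)$ contains a $j$-line with outside coordinates $x$. Far along this line, $v$ is arbitrarily large at the successor of $j$.

We show that $X$ is invariant under translation along $e_k$ for each $k\notin S$, by induction on the distance from $S$ to $k$. Suppose we wish to add $t\ne0$ to $x_k$.

If there is an edge $j\to k$ with $j\in S$, go far along the $j$-line in the direction where $v_k$ has the sign of $t$. Then use move $k$ to add $t$. The resulting state is still live.

Otherwise $v_k$ depends only on $x$, and there is an edge $j\to k$ with $j\notin S$ closer to $S$. By induction, translate $x_j$ until $v_k$ has the sign of $t$. Make move $k$ from a far point of one of the lines above, so that the state stays live. Then translate $x_j$ back.

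Hence $X=\mathbb R^{M\setminus S}$, and in particular $0\in X$. ■

Suppose exactly two agents randomize at a dense NE. Label a 4-cycle $1\to2\to3\to4\to1$ so that $1$ and $3$ belong to the first agent. Set
$$\alpha=\frac{W_{41}W_{23}}{W_{43}W_{21}},\qquad\beta=\frac{W_{34}W_{12}}{W_{32}W_{14}},$$
and call $(\log|\alpha|,\log|\beta|)$ the *gain* of the cycle.

**Lemma 4** *A regular mixed NE with a strongly connected influence graph is learnable in each of the following cases.*

1. *There is a negative 2-cycle.*
2. *There is a negative 3-cycle whose weight exceeds that of its reverse in absolute value. A missing reverse has weight zero.*
3. *The NE is dense, two agents randomize, and two negative 4-cycles have linearly independent gains.*
4. *The NE is dense and not polarized, all 2-cycles are positive, and some positive 3-cycle differs in weight from its reverse.*

**Proof:** Let $Wz\ne0$ and $\Omega=\Omega(z)$. We show that $0\in\Omega$.

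**Case 1:** Let $S=\{1,2\}$ be the cycle. Lemma 3 gives a 1-line in $\mathbb R^S$, on which $v_2=W_{21}z_1$. The pivot $1\to2$ gives the line $\mathbb Re_2$, which contains $0$.

**Case 2:** Let the cycle be $1\to2\to3\to1$, and take a line in $\mathbb R^S$ from Lemma 3. With indices modulo 3, the pivot $j\to j+1$ sets
$$z_j=-\frac{W_{j+1,j-1}}{W_{j+1,j}}\,z_{j-1},$$
where $z_{j-1}$ is the value set by the previous pivot. Three pivots multiply this value by $-h$, where
$$h=\frac{W_{12}W_{23}W_{31}}{W_{21}W_{32}W_{13}}.\tag{4}$$
Since $|h|<1$, the lines come arbitrarily close to $0$.

**Case 3:** Let $S=\{1,2,3,4\}$ be the first cycle. Let $\Lambda(x,y)$ be the 1-line in $\mathbb R^S$ with $z_3=x$, $z_2=y$ and $v_1=0$. By Lemma 3 and the pivot $4\to1$, the set $\Omega$ contains some $\Lambda(x,y)$.

With indices modulo 4, the pivot $j\to j+1$ sets $z_j=-(W_{j+1,j+2}/W_{j+1,j})z_{j+2}$. A full turn therefore takes $\Lambda(x,y)$ to $\Lambda(\alpha x,\beta y)$. A turn in the opposite direction takes it to $\Lambda(x/\alpha,y/\beta)$.

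Define $\Lambda',\alpha',\beta'$ in the same way for the second cycle. Fix $p\in\Lambda(x,y)$ with $Wp\ne0$. As before, $\Omega(p)$ contains some $\Lambda'(x',y')$.

For an even integer $r$, let $E_r$ multiply the first agent's scores by $\alpha^r$ and the second's by $\beta^r$. We have just seen that $E_rp\in\Omega$. Since only two agents randomize, $E_r$ preserves the sign of every $v_j$, and so $\Omega(E_rp)=E_r\Omega(p)$. Turning around the second cycle now gives
$$\Lambda'\big(\alpha^r\alpha'^{\,s}x',\ \beta^r\beta'^{\,s}y'\big)\subset\Omega\quad\text{for all even integers }r,s.$$
The gains are independent, so both multipliers can be made arbitrarily small at once.

**Case 4:** Here every edge has a reverse. We use the following observation twice.

(∗) Let $U\subseteq M$ induce a connected subgraph. Suppose that at $p$ all $v_j$, $j\in U$, are nonzero and some edge within $U$ is frustrated. Then for each $i\in U$, moves in $U$ and limits produce a nonempty open family of $i$-lines in the hyperplane $\{v_i=0\}$ of $p+\mathbb R^U$.

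Indeed, small moves fill an open box in $p+\mathbb R^U$. The frustrated edge $j\to k$ carries this box across $\{v_k=0\}$, and Lemma 2 gives an open family of $k$-lines there. A pivot along a two-way edge $k\to k'$ is a homeomorphism from the $k$-lines in $\{v_k=0\}$ to the $k'$-lines in $\{v_{k'}=0\}$, because both are parametrized by $\{v_k=v_{k'}=0\}$. This proves (∗).

Let $T=\{1,2,3\}$ be the positive cycle. After changing the signs of some coordinates, all six weights within $T$ are positive. The block of $W$ on $T$ then has positive determinant. So $(v_1,v_2,v_3)$ are coordinates on every *slice* $p+\mathbb R^T$, and moves in $T$ act linearly on them.

Let $\mathcal C$ be the open cone where these three coordinates are nonzero and not all of one sign. Let $\ell(a)$ be the 1-line through $(0,0,a)$. Pivoting around $T$ in the two directions takes $\ell(a)$ to $\ell(-ha)$ and $\ell(-a/h)$. Here $h$ is given by (4), so $h>0$ and $h\ne1$.

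*Claim: if $\Omega$ contains a point of $\mathcal C$ in some slice, it contains all of $\overline{\mathcal C}$ in that slice.*

Every point of $\mathcal C$ has a frustrated edge, so by (∗) it produces $\ell(a)$ for an interval of values $a$. Conversely, each $\ell(a)$ with $a\ne0$ has a point with $v_2v_3<0$, from which a small move enters $\mathcal C$.

Let $\Sigma$ be the set of $c\ne0$ such that moves in $T$ and limits produce $\ell(c)$ from $\ell(1)$. By linearity, $\Sigma$ is closed under multiplication. It contains $(-h)^{\pm1}$ and an open interval. The quotient of the nonzero reals by the powers of $-h$ is a circle, and a subsemigroup of a circle with nonempty interior is the whole circle. So $\Sigma$ contains every nonzero real.

Thus $\Omega$ contains the plane $v_1=0$ of the slice and, by pivots, the other two coordinate planes. A point of $\mathcal C$ has two coordinates $v_j,v_k$ of equal sign, so move $j$ reaches it from the plane $v_k=0$. This proves the claim.

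Now start from $z$ and make all coordinates of $v$ nonzero by small moves. Some edge is frustrated, since otherwise the signs of $v$ would polarize the NE. By (∗) with $U=M$, the set $\Omega$ contains $\ell(a)$ with $a\ne0$ in some slice, and hence all of $\mathcal C$ there.

Each $k\notin T$ has a neighbor in $T$, so $v_k$ is a nonconstant affine function on the slice. Since $\mathcal C=-\mathcal C$ is an open cone, we can give $v_k$ either sign at points arbitrarily deep inside $\mathcal C$. From such a point, move $k$ sets $z_k=0$ while $(v_1,v_2,v_3)$ stays in $\mathcal C$. Apply the claim in the new slice, and repeat for every $k\notin T$. The last slice is $\mathbb R^T$, where $0\in\overline{\mathcal C}$. ■

We can now prove the main result.

**Theorem 3** *(a) A regular mixed NE that is polarized or of potential type is not learnable.*

*(b) A regular dense NE at which at least three agents randomize is learnable if and only if it is neither polarized nor of potential type.*

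*(c) Fix any numbers of agents and actions. For Lebesgue almost every game, each mixed NE is learnable if and only if it is not polarized.*

**Proof:** (a) We use only $W\ne0$. If the NE is polarized, change the signs of coordinates so that $W\ge0$, and start at $z=(1,\dots,1)$. Then $v\ge0$, $v\ne0$ and $\dot v=WLv$, so no coordinate of $v$ ever decreases.

If it is of potential type, let $Q(z)=\sum_{j,k}d_jW_{jk}z_jz_k$. This form depends only on $Wz$. It takes positive values, being nonzero with zero diagonal, and $\dot Q=2\sum_jd_jl_jv_j^2\ge0$. In both cases Lemma 1 applies.

(b) Suppose the NE is neither polarized nor of potential type. By Lemma 4(1) we may assume that all 2-cycles are positive. The underlying undirected graph is complete multipartite with at least three parts. Its chordless cycles are triangles and 4-cycles on two parts, and a vertex of a third part splits each such 4-cycle into triangles. So triangles generate all cycles.

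If every triangle had the same weight as its reverse, the numbers $\log(W_{jk}/W_{kj})$ would sum to zero around every cycle. They would then have the form $\log d_k-\log d_j$, making the NE of potential type. Hence some triangle differs in weight from its reverse. The two weights have the same sign. Apply Lemma 4(2) if they are negative and Lemma 4(4) if they are positive.

(c) Fix the supports. For each profile $\pi^*$ with these supports, consider the games in which every agent is indifferent on its support. They form a linear space whose codimension is the dimension of the set of such profiles. The pairs (game, profile) thus form a smooth manifold with the same dimension as the space of games, and null subsets of it project to null sets of games. It is therefore enough to discard a null set for each fixed $\pi^*$.

For fixed $\pi^*$, the blocks of $W$ for ordered pairs of agents depend linearly on the game. They range independently over all matrices with zero row sums and zero $\pi^*$-weighted column sums, as payoffs that are sums of pairwise terms show. So we may assume that the NE is dense, and by Harsanyi's theorem that it is regular. Regularity implies that at least two agents randomize.

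**Case 1:** *At least three agents randomize.* Potential type forces $h=1$ in (4) for a triangle. The six entries lie in different blocks, so this is a null event. Apply (b).

**Case 2:** *Two agents randomize.* By regularity their supports have a common size $m$. Suppose the NE is not polarized. By Lemma 4(1) we may assume that all 2-cycles are positive. The common sign pattern of the two blocks then does not have rank one. Hence $m\ge3$, since for $m=2$ each block has rank one.

Some 2×2 submatrix of this pattern has an odd number of negative entries. Adding a third column produces a second such submatrix. This gives two negative 4-cycles with different vertex sets.

It remains to show that any two 4-cycles with different vertex sets almost surely have independent gains. For $m\ge3$, the entries of a block are pairwise non-proportional linear forms on the space of admissible blocks. The logarithms of their absolute values are linearly independent on every open set, because their differentials have distinct poles. So $\log|\alpha|\ne0$ almost surely. The numbers $\alpha,\alpha'$ depend on one block and $\beta,\beta'$ on the other. With the first block fixed,
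$$\log|\alpha|\log|\beta'|-\log|\alpha'|\log|\beta|$$
is a nontrivial combination of these logarithms. It is analytic where the entries are nonzero and vanishes on no open set, so it vanishes only on a null set. Lemma 4(3) completes the proof. ■

The Shapley game of Table 1 separates the two kinds of rates. The eigenvalues of RD at its NE are $\pm\frac13e^{\pm i\pi/3}$. By Theorem 2, no schedule with one rate per agent learns it. It has a negative 2-cycle, so ReDSeR does.

Jordan's three-agent matching pennies, on which the theorem of Hart & Mas-Colell rests, has a negative 3-cycle with no reverse. It is learned by Lemma 4(2). If the column agent's cyclic permutation in Table 1 is replaced by a transposition, the uniform NE has index $-1$. It still has a negative 2-cycle, so it too is learned.

**Corollary 1** *In almost every two-agent game, an NE that is unique and completely mixed is learnable. However, some two-agent games have a unique NE that is not learnable.*

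**Proof:** At a completely mixed NE of a two-agent game, the payoff of $j$ against $k$ is $W_{jk}/\pi^*(k)$ plus a term independent of $j$. Suppose the NE is dense and polarized. Each agent then has actions in both camps, and against one camp every action of that camp beats every action of the other. So the subgame on one camp contains a second NE. The first statement follows from Theorem 3(c).

For the second, give both agents the payoff matrix
$$\begin{pmatrix}2&1&-3\\1&2&-3\\-3&-3&6\end{pmatrix}.$$
The uniform NE is regular, dense and polarized, and has index $+1$. These properties survive a small perturbation to a nondegenerate game. An NE of index $+1$ in a nondegenerate bimatrix game can be made the unique NE by adding actions (von Schemde & von Stengel 2008). This leaves $W$ unchanged, so the proof of Theorem 3(a) still applies. ■

## Summary

We have determined what per-action learning rates can do when they act only as step sizes. In almost every game, (i) they can learn exactly the mixed equilibria that are not polarized, and (ii) one uncoupled rule learns all of these without being given an equilibrium. In contrast, (iii) small variations cannot overcome linear instability, and with two agents neither can one rate per agent.

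The guarantees are local and concern self-play. We give no bound on the required $\sigma<1$ or on the size of the basin, and the search in ReDSeR is not efficient. We have not classified all equilibria in the exceptional null set, where some influences vanish or two agents have dependent gains.

## References

Abdelraouf, H.; Gupta, V.; and Shamma, J. S. 2026. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308.

Banerjee, B., and Peng, J. 2004. Performance bounded reinforcement learning in strategic interactions. In *AAAI*, 2–7.

Banerjee, B., and Peng, J. 2006. RV$_{\sigma(t)}$: A unifying approach to performance and convergence in online multiagent learning. In *AAMAS*.

Bowling, M., and Veloso, M. 2002. Multiagent learning using a variable learning rate. *Artificial Intelligence* 136.

Demichelis, S., and Ritzberger, K. 2003. From evolutionary to strategic stability. *Journal of Economic Theory* 113.

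Du, S. 2026. A note on learnable Nash equilibrium. arXiv:2606.22701.

Fu, M., and Barmish, B. R. 1986. Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control* 31.

Harary, F. 1953. On the notion of balance of a signed graph. *Michigan Mathematical Journal* 2.

Harsanyi, J. C. 1973. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory* 2.

Hart, S., and Mas-Colell, A. 2003. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93.

Jurdjevic, V., and Quinn, J. P. 1978. Controllability and stability. *Journal of Differential Equations* 28.

Mårtensson, B. 1985. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters* 6.

Monderer, D., and Shapley, L. S. 1996. Potential games. *Games and Economic Behavior* 14.

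Shamma, J. S., and Arslan, G. 2005. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control* 50.

Shugart, H., and Altschuler, J. M. 2025. Negative stepsizes make gradient-descent-ascent converge. arXiv preprint.

Smith, H. L. 1995. *Monotone Dynamical Systems*. American Mathematical Society.

Sun, Z., and Ge, S. S. 2005. *Switched Linear Systems: Control and Design*. Springer.

Toonsi, S. A., and Shamma, J. S. 2025. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874.

Vlatakis-Gkaragkounis, E.-V.; Flokas, L.; Lianeas, T.; Mertikopoulos, P.; and Piliouras, G. 2020. No-regret learning and mixed Nash equilibria: They do not mix. In *NeurIPS*.

von Schemde, A., and von Stengel, B. 2008. Strategic characterization of the index of an equilibrium. In *SAGT*.

Zhang, H.; Du, S.; and Dong, R. 2026. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081.
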